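# Constant-Cost Verification of Accurate State Designs and Logarithmic-Depth Random Block Circuits via Mutually Unbiased Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MUB protocol of Li and Zhu, all parties but one measure in bases drawn from $k$ mutually unbiased bases, and the last party checks its conditional state. For tests of this kind, a constant sample cost has been proved for Haar-random states and random graph states, but only observed numerically for random circuits. Fix the local dimension $d$ and any $\eta>0$. We prove that the spectral gap is, with high probability, within $\eta$ of $(1-1/k)(1-1/d)$ for two families of $n$-qudit states. The first comprises all state designs of sufficiently large constant order and error $d^{-Cn}$, with $C$ a large constant. It includes one-dimensional random brickwork circuits of depth $O(n)$. The second is generated by two-stage one-dimensional random block circuits of depth $O(\log n)$. For this family the verifier's classical computation is also polynomial. We further establish two limits. A chain of Haar-random blocks needs a bond dimension proportional to the number of blocks, and design error $e^{-cn}$ is insufficient when $c$ is small.

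## 1 Introduction

Quantum state verification (QSV) aims to decide, from few copies and simple measurements, whether a source produces a prescribed pure state [1, 2]. Huang, Preskill, and Soleimanifar showed that single-qubit measurements on polynomially many copies suffice for almost all $n$-qubit states [3]. With fully adaptive measurements, Gupta, He, and O'Donnell obtained a cost $O(n)$ for every such state [4].

Li and Zhu [5] introduced a universal qudit protocol based on the Schmidt decomposition, together with a much simpler protocol based on *mutually unbiased bases* (MUB). In the latter, only one party measures adaptively. Their simulations suggest a sample cost independent of $n$ for Haar-random states, and they asked for analytical bounds on the spectral gap. Constant costs for Haar-random qubit states have since been proved for closely related tests [6–8].

However, a Haar-random state can be neither prepared nor described efficiently. Du et al. [8] also treated random graph states, but their evidence for random circuits is numerical. Coladangelo et al. [6] conjectured that their test works for random circuits of depth $n^2$. They also noted the tension between typicality and the verifier's need to compute amplitudes. It is therefore natural to ask how little randomness and circuit depth the constant cost requires.

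In this work, we show that the MUB protocol reaches its Haar-random performance on sufficiently accurate designs of constant order, and hence on brickwork circuits of linear depth. We then construct random block circuits of logarithmic depth with the same property. Their outputs are matrix product states of polynomial bond dimension, so preparation, measurement, and classical processing are all efficient. The single check by the last party detects every error with constant probability, although almost all qudits lie outside its light cone. Finally, we show that the depth is optimal in order for this architecture with Haar-random blocks, and that closeness to a design in trace distance cannot explain the result.

## 2 Quantum state verification with MUB

Fix $d\ge2$ and $k\ge2$ mutually unbiased bases of $\mathbb C^d$, including the computational and Fourier bases. The cases $k=2,3$ give the MUB and 3MUB protocols of Ref. [5]. All constants below may depend on $d$ and $k$.

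Let $\mathcal E$ be the set of the $kd$ basis vectors, and regard each $e\in\mathcal E^s$ as a product vector. For a scalar or matrix-valued function $F$ on $\mathcal E^s$, define

$$Q(F)=k^{-s}\sum_{e\in\mathcal E^s}|e\rangle\langle e|\otimes F(e).$$

This map preserves the operator order, and $Q(1)=1$.

Let $\Psi\in(\mathbb C^d)^{\otimes n}$ be the target state, and designate any one party as the last party. The others measure in independently and uniformly chosen bases. Their outcome $e\in\mathcal E^{n-1}$ determines the vector $\Psi(e)=(\langle e|\otimes1)\Psi\in\mathbb C^d$. The last party measures the projector onto $\mathbb C\Psi(e)$ and accepts on that outcome. The verification operator $\Omega$ thus satisfies

$$R:=1-\Omega=Q(h(y)),\qquad y(e)=d^{n/2}\Psi(e),\qquad h(y)=1-\frac{|y\rangle\langle y|}{\|y\|^2},\tag{1}$$

with $h(0)=1$.

We have $0\le R\le1$ and $R\Psi=0$. The *spectral gap* $\nu(\Psi)$ is the second smallest eigenvalue of $R$. A state of infidelity $\varepsilon$ is rejected with probability between $\nu\varepsilon$ and $\varepsilon$. Hence

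$$N=\left\lceil \frac{\ln(1/\delta)}{\nu\varepsilon}\right\rceil\tag{2}$$

tests suffice for infidelity $\varepsilon$ and significance level $\delta$ [1, 2]. We write

$$\nu_*=\Big(1-\frac1k\Big)\Big(1-\frac1d\Big).$$

## 3 Verification of designs and random circuit states

### 3.1 Target states and performance

A random isometry $V$ is a *$(t,\zeta)$-design* if, for every $j\le t$, each monomial of degree $j$ in the entries of $V$ and degree $j$ in their conjugates has expectation within $\zeta$ of its Haar value. A state counts as an isometry from $\mathbb C$. The usual trace-norm and diamond-norm definitions imply this condition.

**Theorem 1.** *For every $\eta>0$ there are constants $t,C$ with the following property. If $n\ge C$ and the random $n$-qudit state $\Psi$ is a $(t,d^{-Cn})$-design, then $|\nu(\Psi)-\nu_*|\le\eta$ with probability at least $1-d^{1-n}$.*

To reduce the depth, divide the qudits into $m$ consecutive blocks of sizes $n_1,\dots,n_m$. Between blocks $j$ and $j+1$ place a *link*, that is, a unit vector $\Phi_j\in\mathbb C^\chi\otimes\mathbb C^\chi$ with one factor attached to each block. Let $V_j$ be an isometry from the factors attached to block $j$ into $(\mathbb C^d)^{\otimes n_j}$. The associated *chain state* is

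$$\Psi=(V_1\otimes\cdots\otimes V_m)(\Phi_1\otimes\cdots\otimes\Phi_{m-1}).\tag{3}$$

Denote by $\gamma$ the largest squared Schmidt coefficient of any link. For $m=1$, set $\chi=1$ and $\gamma=0$.

**Theorem 2.** *For every $\eta>0$ there are constants $t,C$ with the following property. Suppose $n_j>s\ge C\ln(2m\chi)$ and $V_j$ is a $(t,d^{-Cn_j})$-design for each $j$. Then, with probability at least $1-md^{-s}$, the state (3) satisfies*

$$|\nu(\Psi)-\nu_*|\le\eta$$

*for all choices of links with $\gamma\le1/(Cm)$.*

A *brickwork circuit* consists of alternating layers of independent Haar-random nearest-neighbor gates on a line. We use the following known fact [9, 10]: for fixed $d$ and $t$, a brickwork circuit on $s$ qudits is a $(t,\zeta)$-design once its depth exceeds a constant multiple of $s+\ln(1/\zeta)$.

Our *two-stage block circuit* is defined as follows. Put $\ell=\lceil5\log_dn\rceil$ and $s=\lceil C_1\ln n\rceil$, and choose blocks of sizes between $s+1$ and $2s+1$. Starting from $|0\rangle^{\otimes n}$:

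1. Apply a brickwork circuit of depth $C_2s$ to the $2\ell$ qudits centered at each boundary between blocks.
2. Apply a brickwork circuit of depth $C_2s$ inside each block.

The total depth is $O(\log n)$. This is a version, with patches of unequal sizes, of the architecture introduced in Refs. [11, 12] to construct shallow designs.

**Corollary 1.** *Fix $\eta>0$ and suitable constants $C_1,C_2,C_3$. Let $\Psi$ be the output of either a brickwork circuit of depth at least $C_3n$ or the two-stage block circuit. For large $n$, with probability at least $1-1/n$, we have $|\nu(\Psi)-\nu_*|\le\eta$ for every choice of the last party. For the block circuit, $\Psi(e)$ can be computed from the gates in $\mathrm{poly}(n)$ arithmetic operations.*

*Proof.* The brickwork case follows from Theorem 1 and a union bound over the last party.

The block circuit produces a chain state with $\chi=d^\ell\ge n^5$. The purity of one half of a link is a sum of $\chi^4$ monomials of degree $(2,2)$, and its Haar mean is at most $2/\chi$. For large $C_2$, its mean is therefore at most $3/\chi$. The purity is at least the square of the largest eigenvalue, so

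$$\Pr[\gamma>1/(Cm)]\le3C^2m^3/\chi=O(n^{-2}).$$

Choose $C_1$, and then $C_2$, large enough that Theorem 2 applies and $nmd^{-s}\le n^{-2}$. A union bound proves the claim on the gap. Finally, each block has dimension $\mathrm{poly}(n)$, and $\Psi(e)$ is obtained by multiplying $O(m)$ matrices of polynomial size. ∎

For qubits measured in the $X$ and $Z$ bases, $\nu_*=1/4$. Taking $\eta=1/20$ in Eq. (2) shows that $\lceil5\varepsilon^{-1}\ln(1/\delta)\rceil$ copies suffice for these states.

### 3.2 Local measurements on a single block

Consider a block with $s$ qudits measured in random bases, and put $D=d^s$. Write its isometry as $V:\mathbb C^{r'}\to\mathbb C^D\otimes\mathbb C^{d'}$, where $d'=d$ if the block also contains the last party and $d'=1$ otherwise. Let $r=r'd'$. For $\mu=(\alpha,i)$, define

$$v_\mu=\sqrt{d'}\,(1\otimes\langle i|)V|\alpha\rangle,\qquad z_\mu(e)=\sqrt D\,\langle e|v_\mu\rangle.$$

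The vector $y(e)$ in Eq. (1) is the contraction of the tensors $z$ of all blocks with the links. Only the index of the last party remains open.

A *polynomial* on $\mathbb C^r$ means a polynomial in $z$ and $\bar z$. It is *balanced* if it is invariant under a global phase of $z$. Let $g$ be a standard complex Gaussian vector, and put $\|f\|_2^2=\mathbb E|f(g)|^2$. Define

$$Lf(z)=\mathbb Ef+\sum_{\mu,\mu'}c_{\mu\mu'}(f)\,(z_\mu\bar z_{\mu'}-\delta_{\mu\mu'}),\qquad c_{\mu\mu'}(f)=\mathbb E\big[f(g)(\bar g_\mu g_{\mu'}-\delta_{\mu\mu'})\big].$$

Thus $L$ is the orthogonal projection onto balanced polynomials of degree at most two. It acts entrywise on matrix-valued functions. The following lemma is proved in Appendix A.

**Lemma 1.** *For every integer $A\ge2$ there are positive constants $c,t,C_0$ with the following property. Suppose $s\ge C_0$, $r\le D^c$, and $V$ is a $(t,D^{-C_0})$-design. Put $\xi=D^{-c}$. Then, with probability at least $1-1/D$, both statements below hold.*

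*(a) Every balanced polynomial $f$ of degree at most $2A$ satisfies $\|Q((f-Lf)(z))\|\le\xi\|f\|_2$.*

*(b) There is a decomposition*

$$Q(z_\mu\bar z_{\mu'})=\delta_{\mu\mu'}+J_+(M\otimes|\mu\rangle\langle\mu'|)J_+^\dagger+J_-(M\otimes|\mu'\rangle\langle\mu|)J_-^\dagger+E_{\mu\mu'}\tag{4}$$

*with $\sum_{\mu,\mu'}\|E_{\mu\mu'}\|\le\xi$. Here $M\ge0$ has simple largest eigenvalue $1$ and second largest eigenvalue $1/k$, and $J_+$ is an isometry. If $d=k=2$, then $J_-$ is an isometry whose range is orthogonal to that of $J_+$. Otherwise $J_-=0$.*

Informally, the block behaves like a Haar-random measurement on its links, preceded by an erasure channel. The eigenvalues of $M$ are the probabilities of no erasure. The extra term for $d=k=2$ arises because both bases are real.

Combining (a) and (b) gives, for every scalar $f$ as in (a),

$$\|Q(f(z))-\mathbb Ef\|\le\|c(f)\|+2\xi\|f\|_2.\tag{5}$$

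The right-hand side is invariant under unitary changes of coordinates in $\mathbb C^r$.

### 3.3 Proof of Theorems 1 and 2

Theorem 1 is the case $m=1$, $s=n-1$ of Theorem 2, so it suffices to prove the latter.

Fix an integer $A\ge2$, to be chosen in Step 4. Suppose every block satisfies the conclusions of Lemma 1 with error at most $\xi$, and suppose

$$\tau=m(\gamma+\xi)$$

is sufficiently small. Implied constants are independent of $n$, $m$, $\chi$, and the links.

**Step 1: The boundary vector has nearly unit norm.** Call the block containing the last party the *last block*. Contracting the blocks to its left, one at a time, produces vectors

$$x_0=1,\qquad x_j=B_jZ_jx_{j-1}.\tag{6}$$

Here $Z_j$ is the tensor $z$ of block $j$ arranged as a matrix, and $B_j$ is the coefficient matrix of $\Phi_j$. The squared singular values $\lambda_l$ of $B_j$ sum to one and are at most $\gamma$.

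Fix a unit vector $x$ and an integer $1\le a\le A$. In suitable orthonormal coordinates, the polynomial $Z\mapsto\|B_jZx\|^{2a}$ equals $w^a$, where $w=\sum_l\lambda_l|g_l|^2$. By convexity, every fixed moment of $w$ is bounded. The matrix $c(w^a)$ is diagonal, and integration by parts gives

$$c_{ll}(w^a)=\mathbb E[w^a(|g_l|^2-1)]=a\lambda_l\,\mathbb E[w^{a-1}|g_l|^2]=O(\gamma).$$

Moreover, $\mathbb Ew=1$ and $\mathbb Ew^{a+1}-\mathbb Ew^a=\sum_l\lambda_lc_{ll}(w^a)$, so $\mathbb Ew^a=1+O(\gamma)$.

Let $Q_j$ denote $Q$ on block $j$. By Eq. (5) and homogeneity,

$$\big\|Q_j(\|x_j\|^{2a})-\|x_{j-1}\|^{2a}\big\|\le O(\gamma+\xi)\,\|x_{j-1}\|^{2a}$$

for every value of $x_{j-1}$. Since $Q$ preserves order, the corresponding upper and lower bounds can be iterated. The same argument applies to the blocks on the right, contracted from right to left.

Let $x$ now be the tensor product of the two resulting boundary vectors, with an absent factor read as $1$. Put $u=\|x\|^2$, and let $Q'$ denote $Q$ on all blocks except the last. We obtain, in operator norm,

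$$Q'(u^a)=1+O(\tau),\qquad 0\le a\le A.\tag{7}$$

**Step 2: Only terms of degree at most two survive.** Let $f$ be a fixed real balanced polynomial on $\mathbb C^d$ of degree at most $2(A-2)$ with $Lf=0$. We have $y=Zx$, where $Z$ is the tensor of the last block.

For fixed $x$, the polynomial $F(Z)=f(Zx)$ equals $f(\sqrt u\,g)$ in suitable orthonormal coordinates, with $g\in\mathbb C^d$. Hence $\mathbb EF$ and the $d^2$ possibly nonzero entries of $c(F)$ are fixed polynomials in $u$ of degree at most $A-2$. They vanish at $u=1$ because $Lf=0$. Equation (5) yields

$$\|Q_{\rm last}(f(y))\|\le O(1)\,(1+u)^{A-2}\big(|u-1|+\xi\big).$$

Insert $|u-1|\le\sqrt\tau+(u-1)^2/\sqrt\tau$ and apply $Q'$. By Eq. (7), $Q'((1+u)^{A-2})=O(1)$ and $Q'((1+u)^{A-2}(u-1)^2)=O(\tau)$. Therefore $\|Q(f(y))\|=O(\sqrt\tau)$.

Applying this to the real and imaginary parts of the entries of $f-Lf$, we find

$$Q(f(y))=Q(Lf(y))+O(\sqrt\tau)\tag{8}$$

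for every fixed matrix-valued balanced polynomial $f$ of degree at most $2(A-2)$.

**Step 3: The quadratic terms.** To compute $Q(y_i\bar y_{i'})$, substitute Eq. (4) in every block and expand. Label each block by $0$, $+$, $-$, or $*$, according to which of the four terms is selected.

The labels $0,+,-$ act on the attached link factors as the trace, the identity map, and transposition, respectively. At a block labeled $*$, we fix the pair $(\mu,\mu')$, which amounts to taking a matrix element. We then sum over such pairs using the triangle inequality.

Up to isometries, each resulting term is a tensor product of the following factors:

- operators $M$ and $E_{\mu\mu'}$ from the blocks;
- a factor of norm at most one carrying the open indices $i,i'$;
- one operator per link, obtained from $|\Phi_j\rangle\langle\Phi_j|$ by the operations above.

Every link operator has norm at most one. Call a link a *wall* if its ends carry different labels from $\{0,+,-\}$. Up to full transposition, the operator of a wall is a reduced state or a partial transpose of $|\Phi_j\rangle\langle\Phi_j|$. Its nonzero eigenvalues are among $\lambda_l$ and $\pm\sqrt{\lambda_l\lambda_{l'}}$, so its norm is at most $\gamma$.

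A labeling with $a$ stars and $b$ walls thus contributes at most $\xi^a\gamma^b$. Given the positions of the stars and walls, there are at most $3^{a+b+1}$ labelings. All labelings with $a+b>0$ together contribute at most

$$3\big[(1+3\xi)^m(1+3\gamma)^m-1\big]=O(\tau).$$

The three remaining labelings are constant, and they give

$$Q(y_i\bar y_{i'})=\delta_{ii'}+\mathcal J_+(\mathcal M\otimes|i\rangle\langle i'|)\mathcal J_+^\dagger+\mathcal J_-(\mathcal M\otimes|i'\rangle\langle i|)\mathcal J_-^\dagger+O(\tau).\tag{9}$$

Here $\mathcal M$ is the tensor product of the operators $M$ of all blocks. It again has simple largest eigenvalue $1$, followed by $1/k$. The isometry $\mathcal J_+$ inserts the links and applies all the $J_+$. The map $\mathcal J_-$ inserts the conjugate links and applies all the $J_-$. Their ranges are orthogonal.

**Step 4: Polynomial approximation of the test.** Fix $\eta'>0$. There is a real polynomial $q$ such that, for standard Gaussian $g\in\mathbb C^d$,

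$$q(0)=1,\qquad \mathbb E\big[(1+\|g\|^2)\,q(\|g\|^2)^2\big]\le\eta'.\tag{10}$$

Indeed, the measure $(1+u)u^{d+1}e^{-u}\,du$ on $(0,\infty)$ has an exponential moment, so polynomials are dense in its $L^2$ space. Approximate $1/u$ by a polynomial $q_0$ in that space and take $q=1-uq_0$.

Define $h_1(y)=q(\|y\|^2)^2$ and $h_0=(1-h_1)h$. Both are balanced polynomials, because $1-q(u)^2$ is divisible by $u$. Pointwise,

$$h_0\le h\le h_0+h_1.$$

Choose $A$ so that Eq. (8) applies to $h_0$ and $h_1$. By Eq. (10), the coefficients of $Lh_1$ and $L(h-h_0)$ are at most a constant times $\eta'$, with the constant depending only on $d$. By Eq. (9), $\|Q(y_i\bar y_{i'})\|\le3$ for small $\tau$. Applying $Q$ to the pointwise inequalities therefore gives

$$\|R-Q(Lh(y))\|\le C_d\,\eta'+O(\sqrt\tau).\tag{11}$$

**Step 5: The spectrum.** The second moment of a Haar-random projector on $\mathbb C^d$ gives

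$$\mathbb Eh=1-\frac1d,\qquad c_{ii'}(h)=\frac{\delta_{ii'}/d-|i\rangle\langle i'|}{d+1}.$$

Let $\Pi$ be the projector onto $d^{-1/2}\sum_i|ii\rangle$, and let $\mathbb F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$. By Eq. (9), $Q(Lh(y))$ is within $O(\tau)$ of an operator unitarily equivalent to

$$1-\frac1d+\frac1{d+1}\Big[\mathcal M\otimes\Big(\frac1d-d\,\Pi\Big)\ \oplus\ \mathcal M\otimes\Big(\frac1d-\mathbb F\Big)\ \oplus\ 0\Big].\tag{12}$$

The middle summand is present only when $d=k=2$.

On the range of $\Pi$, each eigenvalue $\lambda$ of $\mathcal M$ produces the eigenvalue $(1-1/d)(1-\lambda)$. The middle summand, if present, produces eigenvalues at least $1/3$, which exceeds $\nu_*=1/4$. All other eigenvalues are at least $1-1/d$. The two smallest eigenvalues of (12) are therefore $0$ and $\nu_*$. By Eq. (11) and Weyl's inequality,

$$|\nu(\Psi)-\nu_*|\le C_d\,\eta'+O(\sqrt\tau).$$

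Take $\eta'=\eta/(2C_d)$. This fixes $q$, $A$, the constants of Lemma 1, and a number $\tau_0>0$ such that the last bound is at most $\eta$ for $\tau\le\tau_0$.

Every block has $r\le d\chi^2$ and $D\ge d^s$. For large $C$, Lemma 1 thus applies to all blocks, with total failure probability at most $md^{-s}$. In addition, $\tau\le1/C+md^{-cs}\le\tau_0$. This completes the proof. ∎

### 3.4 Variants of the protocol

The symmetrized protocol of Ref. [5] chooses the last party at random. In Corollary 1, the inequality $R\ge(\nu_*-\eta)(1-|\Psi\rangle\langle\Psi|)$ holds for every such choice, so it also holds for the average.

For qubits, the last measurement can be replaced by a random Pauli measurement, as in Refs. [3, 8]. This yields a bounded unbiased estimator of the rejection probability. The states of Corollary 1 can then be certified from $O(\varepsilon^{-2}\ln(1/\delta))$ copies with nonadaptive measurements that do not depend on the target.

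The constant gap also gives an $n$-independent cost in the adversarial scenario, by the reduction of Zhu and Hayashi [2].

## 4 Limits of the MUB protocol

### 4.1 Entanglement between blocks

For maximally entangled links, Theorem 2 requires $\chi\ge Cm$. This scaling cannot be improved.

**Theorem 3.** *Suppose $m\ge3$, $\chi\ge2$, the $V_j$ are independent Haar-random isometries, and the last party lies in block $m$. Then, for any fixed links,*

$$\mathbb E\,\nu(\Psi)\le\exp\Big(-\frac{m-2}{2\chi}\Big).$$

*Proof.* Replace $\Phi_1$ by an orthogonal unit vector. This gives a state $\Psi'\perp\Psi$, with associated vectors $x_j'$ and $y'$. By Eq. (1),

$$\nu(\Psi)\le\langle\Psi'|R|\Psi'\rangle=\frac1d\,\mathbb E_e\operatorname{dist}(y',\mathbb Cy)^2,$$

where $e$ is uniform in $\mathcal E^{n-1}$. Fix $e$ and put $\Delta_j=\operatorname{dist}(x_j',\mathbb Cx_j)^2$. Averaging over $V_1$ and $V_m$ gives

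$$\mathbb E\Delta_1\le1,\qquad\mathbb E\operatorname{dist}(y',\mathbb Cy)^2\le d\,\mathbb E\Delta_{m-1}.$$

For $2\le j\le m-1$, condition on the preceding blocks. Almost surely $x_{j-1}\ne0$. The law of $Z_j$ is unitarily invariant in $\mathbb C^{\chi^2}$, with mean squared norm $\chi^2$. Since $\Delta_j$ is homogeneous of degree two in $Z_j$, its mean is unchanged if $Z_j$ is replaced by a standard Gaussian matrix. Such a matrix sends $x_{j-1}$ and the component of $x_{j-1}'$ orthogonal to it to independent Gaussian vectors. Hence

$$\mathbb E_{V_j}\Delta_j=\Delta_{j-1}\Big(1-\mathbb E\frac XY\Big),\qquad X=\sum_l\lambda_l^2|g_l|^2,\quad Y=\sum_l\lambda_l|g_l|^2.$$

Put $p=\sum_l\lambda_l^2\ge1/\chi$. Then $\mathbb EX=p$ and $\mathbb E(XY)=p+\sum_l\lambda_l^3\le2p$. By Cauchy–Schwarz,

$$\mathbb E(X/Y)\ge(\mathbb EX)^2/\mathbb E(XY)\ge1/(2\chi).$$

Multiplying over $j$ proves the theorem. ∎

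A first stage of depth $T$ creates links of Schmidt rank at most $d^{2T}$. With $m=\Theta(n/\log n)$ Haar-random blocks, a constant gap therefore requires $T=\Omega(\log n)$. The underlying mechanism is familiar from measurement-induced purification and teleportation [13, 14].

### 4.2 Accuracy of the design

Shallow circuits are known to form designs with inverse-polynomial error [11, 12]. One might hope to deduce Corollary 1 by continuity. The next result rules out an argument based only on trace distance.

**Theorem 4.** *Let $\kappa=[1-(1-1/d)/k]^{(n-1)/4}$. For large $n$, every $n$-qudit state $\Psi$ is within distance $2\kappa$ of a state $\Psi'$ with $\nu(\Psi')\le3\kappa^2$.*

*Proof.* For a computational basis state $b$, define

$$a_b=k^{1-n}\sum_{e:\,b(e)\ne0}\|\Psi(e)\|^2.$$

If exactly $j$ factors of $e$ come from the computational basis, then $b(e)\ne0$ for a fraction $d^{-j}$ of all $b$. For each choice of bases, the numbers $\|\Psi(e)\|^2$ sum to one. Hence the mean of $a_b$ over $b$ is $\kappa^4$. The mean of $|\langle b|\Psi\rangle|^2$ is $d^{-n}\le\kappa^4$. We can thus choose $b$ with $a_b+|\langle b|\Psi\rangle|^2\le2\kappa^4$.

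Let $\Psi'$ be the normalization of $\Psi+\kappa b$. Then $\|\Psi'-\Psi\|\le2\kappa$ and $|\langle b|\Psi'\rangle|=O(\kappa)$. The distance from $b(e)$ to $\mathbb C\Psi'(e)$ is at most $\|\Psi(e)\|/\kappa$, and it vanishes when $b(e)=0$. The test for $\Psi'$ therefore rejects $b$ with probability at most $a_b/\kappa^2\le2\kappa^2$. Since $b$ has infidelity $1-O(\kappa^2)$, the claim follows. ∎

Applied to a Haar-random state, this construction gives an ensemble whose $t$th moment is within trace distance $2t\kappa$ of the Haar moment for every $t$. Yet all its members have exponentially small gaps. The design error in Theorem 1 must therefore be exponentially small, with a rate bounded away from zero.

## 5 Comparison with previous results

The closest earlier result is that of Du et al. [8]. Their test measures most qubits in random Pauli bases and compares conditional states on a small subsystem. They proved constant costs for Haar-random states and random graph states. Corollary 1 with $d=2$ and $k=3$ proves the behavior they observed numerically for brickwork circuits, at linear depth and with a subsystem of one qubit.

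The tests of Refs. [6, 7] use the same basis on all initially measured qubits, as in the correlated variants of Ref. [5]. Their guarantees concern Haar-typical targets, as do the optimal tolerance bounds of Cao and Bai [15]. Our proof uses independent basis choices, so it does not settle the conjecture of Ref. [6] for their test. For arbitrary qubit targets, the protocol of Ref. [4] uses $O(n)$ copies and $n$ rounds of measurement. For the states in Corollary 1, a constant number of copies and two rounds suffice.

Several tools come from other work. The iterated Khintchine inequality in Appendix A goes back to Haagerup and Pisier [16]; see also Ref. [17]. The passage from Haar measure to designs follows Low [18]. The sum over walls in Step 3 resembles the expansions used for random tensor networks [19], although here it bounds an operator norm for a fixed realization.

## 6 Summary

At fixed local dimension, the MUB protocol has nearly the same spectral gap on accurate constant-order designs, linear-depth brickwork circuits, and logarithmic-depth block circuits as on Haar-random states. The block circuits combine a constant sample cost with efficient preparation and classical processing. The bond dimension required by our theorem is optimal up to a constant factor, and exponential accuracy of the design is necessary.

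We have not optimized the constants, and the smallest sufficient design order is unknown. It also remains open whether an unmodified brickwork circuit of logarithmic depth suffices, and whether the Schmidt-decomposition protocol and the correlated MUB protocols admit similar guarantees.

## Appendix A: Proof of Lemma 1

We reduce the lemma to norm bounds on explicit matrices. We prove these bounds for Gaussian vectors, then transfer them to Haar-random isometries and to designs. Throughout, $r\le D^c$ with $c\le1/8$, and $s$ is sufficiently large.

### A.1 Reduction to three families of matrices

For each basis $\{e_{b,l}\}_l$, let $U_b=\sum_le^{2\pi\mathrm il/d}|e_{b,l}\rangle\langle e_{b,l}|$. By unbiasedness, the identity and the unitaries $U_b^j$ with $1\le j<d$ are orthogonal in the trace inner product. Let $P$ range over their $s$-fold tensor products, and let $|P|$ count the nonidentity factors.

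Dephasing in basis $b$ is the average of conjugations by the powers of $U_b$. Hence

$$Q(z_\mu\bar z_{\mu'})=\sum_Pk^{-|P|}P|v_\mu\rangle\langle v_{\mu'}|P^\dagger.\tag{A1}$$

Choose a constant $\theta>0$ so small that $\mathcal L=\{P:|P|\le\theta s\}$ has at most $D^{1/8}$ elements. Set $\sigma=1$ if $d=k=2$, and $\sigma=0$ otherwise. Let $W$ be the matrix with columns $Pv_\mu$ for $P\in\mathcal L$, together with the columns $P\bar v_\mu$ when $\sigma=1$.

Recall that the Wick monomials (complex Hermite polynomials)

$$H={:}z_{\mu_1}\cdots z_{\mu_a}\bar z_{\mu_1'}\cdots\bar z_{\mu_a'}{:}$$

form an orthogonal basis of the balanced polynomials, with $\|H\|_2\ge1$. The projection $L$ retains those with $a\le1$. We call the following $O(r^{2A})$ matrices the *defects*:

- $Q(H(z))$ for $2\le a\le A$;
- $W^\dagger W-1$;
- the matrices

$$Y_{\mu\mu'}=Q(z_\mu\bar z_{\mu'})-\delta_{\mu\mu'}-\sum_{P\in\mathcal L}k^{-|P|}P\big(|v_\mu\rangle\langle v_{\mu'}|+\sigma|\bar v_{\mu'}\rangle\langle\bar v_\mu|\big)P^\dagger.$$

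We shall find $c_0\in(0,1/16]$, depending only on $d$ and $k$, such that all defects have norm at most $D^{-c_0}$ with probability at least $1-1/D$. We take $c=c_0/(2A+2)$.

This suffices for the lemma. Expanding $f$ in Wick monomials gives (a), since $O(r^{2A}D^{-c_0})\le D^{-c}$. For (b), put $M=\operatorname{diag}(k^{-|P|})_{P\in\mathcal L}$, which has the stated spectrum once $\theta s\ge1$. The isometry $W(W^\dagger W)^{-1/2}$ differs from $W$ by at most $D^{-c_0}$. Its two groups of columns define $J_+$ and $J_-$. Then $\|E_{\mu\mu'}\|=O(D^{-c_0})$, and summing over $\mu,\mu'$ gives (b).

### A.2 Gaussian vectors

First let $v_\mu=g_\mu/\sqrt D$, where the $g_\mu\in\mathbb C^D$ are independent standard complex Gaussian vectors. We claim that every defect $Y$ satisfies

$$(\mathbb E\|Y\|^p)^{1/p}=O_{p,A}(D^{-4c_0})\quad\text{for each fixed }p.\tag{A2}$$

**The Gram matrix.** Each entry of $W^\dagger W-1$ is a centered Gaussian polynomial of degree two with variance at most $2/D$. By equivalence of moments for Gaussian polynomials of fixed degree, its $L^p$ norm is $O_p(D^{-1/2})$. The matrix has at most $2D^{1/4}$ rows, so the Frobenius norm gives the bound $O_p(D^{-1/4})$.

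**A general bound.** For the other defects we use the noncommutative Khintchine inequality [20]. For $p\ge2$, matrices $A_i$, and independent standard complex Gaussians $\omega_i$, it states that

$$\Big(\mathbb E\Big\|\sum_i\omega_iA_i\Big\|_{S_p}^p\Big)^{1/p}\le C_p\Big(\Big\|\sum_iA_i\otimes\langle i|\Big\|_{S_p}+\Big\|\sum_iA_i\otimes|i\rangle\Big\|_{S_p}\Big),$$

where $S_p$ denotes the Schatten norm.

Consider a $D\times D$ matrix $Y$ that is multilinear in $2a$ independent standard Gaussian vectors in $\mathbb C^D$. A *flattening* of its coefficient tensor is the matrix obtained by assigning each Gaussian index to the row side or the column side. Applying the inequality $2a$ times gives

$$(\mathbb E\|Y\|^p)^{1/p}\le C_{p,a}\,D^{(2a+1)/p}\max_{\text{flattenings }F}\|F\|.\tag{A3}$$

The same bound holds for Wick-ordered polynomials in a single Gaussian family. To see this, write $g=(2a)^{-1/2}\sum_{j=1}^{2a}g^{(j)}$ with independent copies $g^{(j)}$ of the whole family. By Wick's formula, a Wick product of $2a$ factors equals $(2a)^a$ times the conditional expectation, given $g$, of the ordinary product in which the $j$th factor uses $g^{(j)}$. Jensen's inequality then gives (A3).

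It now suffices to show that the flattenings are exponentially small in $s$, at a rate depending only on $d$ and $k$. Taking $p$ large in (A3) and using monotonicity of $L^p$ norms will then give (A2).

**Wick monomials with $a\ge2$.** Each flattening for $Q(H(z))$ is, up to permutations, the $s$th tensor power of

$$\frac1k\sum_{e\in\mathcal E}|\alpha_e\rangle\langle\beta_e|.\tag{A4}$$

Here $\alpha_e$ and $\beta_e$ are tensor products of $l\ge1$ and $l'\ge1$ copies of $e$ or $\bar e$, with $l+l'=2a+2$.

The Gram matrix of $\{\alpha_e\}$ has norm $k$ when $l=1$. For $l\ge2$, its absolute row sums equal $1+(k-1)d^{1-l/2}\le k$. The same holds for $\{\beta_e\}$ with $l'$ in place of $l$. Consequently, if $\max(l,l')\ge3$, the norm of (A4) is at most

$$\sqrt{\frac{1+(k-1)/\sqrt d}{k}}<1.\tag{A5}$$

This covers all flattenings when $a\ge2$.

**The matrices $Y_{\mu\mu'}$.** The mean of $Y_{\mu\mu'}$ has norm at most $2|\mathcal L|/D$. Its centered part is Wick ordered. In entry $(x,x')$, the coefficient of ${:}g_{\mu,i}\bar g_{\mu',j}{:}$ is $T-T_+-\sigma T_-$, where

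$$T=k^{-s}\sum_ee_x\bar e_{x'}\bar e_ie_j,\qquad T_+=\frac1D\sum_{P\in\mathcal L}k^{-|P|}P_{xi}\bar P_{x'j},\qquad T_-=\frac1D\sum_{P\in\mathcal L}k^{-|P|}P_{xj}\bar P_{x'i}.$$

There are four flattenings. Call $(x,i\,|\,x',j)$ the *direct* one and $(x,j\,|\,x',i)$ the *crossed* one. Since each $P$ is unitary, every flattening of $T_+$ except the direct one has norm at most $|\mathcal L|D^{-1/2}$. The same bound holds for every flattening of $T_-$ except the crossed one. The remaining contributions are as follows.

- In the two flattenings with three indices on one side, $T$ is exponentially small by (A5).
- By (A1), the direct flattening of $T$ has eigenvalues $k^{-|P|}$, with orthonormal eigenvectors $\operatorname{vec}(P)/\sqrt D$. Thus the direct flattening of $T-T_+$ has norm at most $k^{-\theta s}$.
- If $\sigma=1$, the basis vectors can be taken real, so the crossed and direct flattenings of $T$ coincide. The crossed flattening of $T-T_-$ then has norm at most $k^{-\theta s}$.
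- If $\sigma=0$, the crossed flattening of $T$ is the $s$th tensor power of $k^{-1}\sum_b\Pi_b$, where $\Pi_b$ projects onto $\operatorname{span}\{e_{b,l}\otimes e_{b,l}\}_l$.

The average in the last case has norm below one unless the ranges of the $\Pi_b$ share a nonzero vector. A vector in the computational range has amplitudes supported on pairs $(l,l)$. In the Fourier range, the amplitude at $(l,l')$ depends only on $l+l'$ modulo $d$. For $d\ge3$, comparing $(l,l)$ with $(l+1,l-1)$ forces a common vector to vanish. For $d=2$, the only candidate is $|00\rangle+|11\rangle$. But then $\sigma=0$ means that the third basis is the Pauli $Y$ basis, whose range is orthogonal to this vector. Hence the norm is below one, and (A2) is proved.

### A.3 Haar-random isometries

By (A2) and a union bound, all Gaussian defects have norm at most $\xi_0=D^{-3c_0}$, except with probability $O(D^{-K})$ for every fixed $K$. We work on this event. On it, $Q(f(z))$ has bounded norm for every balanced monomial $f$ of degree at most $2A$.

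Arrange the Gaussian vectors as a $Dd'\times r'$ matrix $G$. In the polar decomposition $G/\sqrt{Dd'}=VS$, the isometry $V$ is Haar distributed. The matrix $S^2$ is an average of $d'$ principal submatrices of $W^\dagger W$, so $\|S^{-1}-1\|=O(\xi_0)$.

Passing from $G/\sqrt{Dd'}$ to $V$ therefore adds to each $v_\mu$ a linear combination of the $v_{\mu'}$ whose coefficients have total modulus $O(r\xi_0)$. Expanding the bounded number of factors in each defect shows that it changes by $O(r\xi_0)$ in norm. Thus all defects of a Haar-random $V$ have norm $O(D^{-2c_0})$, except with probability $O(D^{-K})$ for every fixed $K$.

### A.4 Designs

Fix an integer $p\ge2/c_0$. For each defect $Y$, the function $\operatorname{tr}[(YY^\dagger)^p]$ is a polynomial in the entries of $V$ and $\bar V$ of total degree at most $4pA$. It is invariant under a global phase of $V$, so it contains only monomials of degree $(j,j)$ with $j\le t:=2pA$. Its coefficients have total modulus $D^{O(pA)}$, which also bounds its value on any isometry.

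By Sec. A.3, its Haar mean is $O(D^{1-4pc_0})$. The same bound holds for a $(t,D^{-C_0})$-design when $C_0$ is large enough. Markov's inequality gives

$$\Pr\big[\|Y\|>D^{-c_0}\big]=O(D^{1-2pc_0})=O(D^{-3}).$$

There are fewer than $D$ defects for large $s$, so a union bound completes the proof of Lemma 1. ∎
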